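\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tx}{\tilde x}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Maj}{Maj}

\title{How small must batch gradients be: sharp generalization bounds for ReLU networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
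\maketitle

\begin{abstract}
Chen, Yi and Yang proved that a two-layer ReLU network with width $m$ and $n$ inputs, trained on $N$ samples with Weight Decay (WD), has generalization error $\tilde O(\sqrt{(m+n)/N})$ if all its mini-batch gradients vanish. We determine the worst-case error when these gradients do not vanish. Let $B$ be the batch size, and let $K$ be the root-mean-square batch gradient divided by the WD coefficient. Every critical point has generalization error
\[
\tilde O\Big(\frac{1+(BK^2)^{3/8}}{\sqrt N}+\frac{BK^2}{N}\Big),
\]
whatever $m$ and $n$ are. We construct local minimizers that attain this bound up to logarithms, so the exponent $3/8$ is optimal. Norm-based bounds give the exponent $1/2$. We also find the sharp rate away from critical points.
\end{abstract}

\section{Introduction}

Let $z_i=(x_i,y_i)$, $i\in[N]$, be independent samples from a distribution on $\R^n\times\R$ with $\|x\|\le1$ and $|y|\le1$. The population loss and the empirical loss of a network $\phi_\theta$ are
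\[
F(\theta)=\E\,\ell_\theta(z),\qquad \hat F(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(z_i),\qquad \ell_\theta(x,y)=(\clip\phi_\theta(x)-y)^2 .
\]
Here $\clip$ is the projection onto $[-1,1]$. It is used only in evaluation, where it replaces the usual assumption that the network is bounded. Training controls $\hat F$, and what remains is the generalization error $\gen(\theta)=|F(\theta)-\hat F(\theta)|$.

For two-layer ReLU networks of width $m$, counting parameters bounds this error by $\tilde O(\sqrt{mn/N})$. Chen, Yi and Yang \cite{CYY} proposed to improve the count by using the mini-batch gradients of the trained network. Suppose that the WD coefficient is $\mu$ and that every batch of size $B$ has hidden-layer gradient at most $\varepsilon$. They show that the hidden weight matrix is then within $O(B\varepsilon/\mu)$ of a matrix of rank at most two. For $\varepsilon=0$ they deduce the bound $\tilde O(\sqrt{(m+n)/N})$. They point out that $\varepsilon=0$ is unrealistic, but their generalization theorem does not cover $\varepsilon>0$.

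We ask for the best generalization bound that the size of the batch gradients can certify. Table~\ref{tab} compares the answer with earlier bounds.

\begin{table}[htbp]
\centering\small
\caption{Generalization error of two-layer ReLU networks at critical points, up to logarithms, with $T=B\varepsilon^2/\mu^2$. The two middle rows use $\|\theta\|^2=O(1+\sqrt T)$, which is proved with Lemma~\ref{lem:profile} and attained in Section~\ref{sec:select}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Paper & Method & Result\\
\midrule
Chen, Yi and Yang \cite{CYY} & low rank & $\sqrt{(m+n)/N}$, only for $T=0$\\
Neyshabur et al.\ \cite{NTS}, Bach \cite{Bach} & $\|\theta\|^2/\sqrt N$ & $(1+T^{1/2})/\sqrt N$\\
Srebro et al.\ \cite{SST} & $\|\theta\|^2(\hat F/N)^{1/2}+\|\theta\|^4/N$ & $(1+T^{1/2})/\sqrt N$\\
\textbf{This paper} & upper and lower bound & $(1+T^{3/8})/\sqrt N+T/N$\\
\bottomrule
\end{tabular}
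\end{table}

The paper makes two contributions.
\begin{itemize}
\item \textbf{Small batch gradients imply generalization at every width and dimension.} Theorem~\ref{thm:upper} bounds $\gen(\theta)$ by the mean and the variance of the single-sample gradients at $\theta$. It holds for all $\theta$ at once, and hence for every iterate of any training algorithm. At critical points, the condition $\varepsilon=0$ can be relaxed to $\varepsilon\ll\mu\sqrt{N/B}$, up to logarithms.
\item \textbf{No term of the bound can be improved.} Theorem~\ref{thm:lower} gives a matching example for every value of the mean and the variance. In particular, the threshold $\mu\sqrt{N/B}$ is sharp, even for local minimizers. Below it, the worst-case rate changes form at $T=N^{4/5}$.
\end{itemize}

\subsection{Discussion of related works}

The closest work is \cite{CYY}. It builds on Galanti et al.\ \cite{Galanti} and Xu et al.\ \cite{Xu}, who derive low rank from the stationarity of mini-batch Stochastic Gradient Descent (SGD). We start from the same rank-one formula for the gradient, but we do not pass through the rank of the weight matrix. We use the formula to show that each neuron is close to a short combination of training inputs, and that few neurons are active where the residual is large.

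The standard bounds that are free of $m$ and $n$ use the parameter norm \cite{NTS,Bach}, with a refinement for small training loss \cite{SST}. They are better than our bound when the norm happens to be small. In the example of Section~\ref{sec:select} they lose a factor $T^{1/8}$, while our bound is tight.

Jiang et al.\ \cite{Jiang} found empirically that gradient noise at the end of training predicts generalization. Neu et al.\ \cite{Neu} bound the generalization error of SGD using gradient variances along the whole trajectory, and Wang et al.\ \cite{WKB} study generalization along gradient descent with WD. Our bound uses a single point. Flatness is another property of a single point, but the rates that it guarantees deteriorate with the input dimension \cite{Liang}.

Several tools are borrowed. The upper bound combines Maurey's sampling argument \cite{Pisier}, the perceptron argument \cite{Novikoff} and multilevel sampling \cite{Giles}. Daniely and Granot \cite{DG} also describe networks by short random estimators. Our local minimizers come from the convex program obtained by fixing activation patterns \cite{PE}. Bubeck et al.\ \cite{BELM} showed by harmonic analysis that $d$ labels can be fitted with total weight about $\sqrt d$, and Lemma~\ref{lem:cube} is a Boolean version of that fact.

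\section{Batch gradients of mini-batch SGD}

\subsection{Setup}

The network is $\phi_\theta(x)=U\sigma(Vx+b)=\sum_{j=1}^m u_j\sigma(\tv_j\cdot\tx)$. Here $\sigma$ is the ReLU, $\tx=(x,1)$ and $\tv_j=(v_j,b_j)$. We write $\theta_j=(u_j,\tv_j)$. The training loss is
\[
\Lc=\frac1N\sum_{i=1}^N\Lc_i,\qquad \Lc_i(\theta)=\frac12(\phi_\theta(x_i)-y_i)^2+\frac\mu2\|\theta\|^2 ,
\]
and $\Lc_{\mathcal S'}$ is the average of $\Lc_i$ over a batch $\mathcal S'\subset[N]$. The single-sample gradients are
\begin{equation}\label{eq:grad}
\nabla\Lc_i=\mu(\theta-a_i\psi_i),\qquad a_i=\frac{y_i-\phi_\theta(x_i)}{\mu},\qquad \psi_i=\big(\sigma(\tv_j\cdot\tx_i),\,u_jD_{ij}\tx_i\big)_{j\in[m]},
\end{equation}
where $D_{ij}=\sigma'(\tv_j\cdot\tx_i)$. If $\tv_j\cdot\tx_i=0$, the default value is $D_{ij}=0$. Theorem~\ref{thm:upper} allows any value in $[0,1]$ there, so it also covers nonsmooth critical points.

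The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We assume $N\ge2$. For a failure probability $\delta\in(0,1/2)$, the symbol $\lesssim$ hides a factor $C\ln^C(N/\delta)$.

\subsection{Structure of a network with small batch gradients}

Define the normalized squared mean and variance of the gradients by
\[
G(\theta)=\frac{\|\nabla\Lc\|^2}{\mu^2},\qquad T(\theta)=\frac1{\mu^2N}\sum_{i=1}^N\|\nabla\Lc_i-\nabla\Lc\|^2 .
\]
A critical point is a point with $G(\theta)=0$. For a uniformly random batch of $B$ distinct samples, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:rms}
\frac{\E\|\nabla\Lc_{\mathcal S'}\|^2}{\mu^2}=G(\theta)+\frac{N-B}{B(N-1)}\,T(\theta).
\end{equation}

\begin{assumption}\label{ass}
For a batch size $1\le B\le N/2$, we have $\E\|\nabla\Lc_{\mathcal S'}(\theta)\|^2\le\varepsilon^2$.
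\end{assumption}

This differs from the assumption of \cite{CYY} in two ways. It bounds the average over batches instead of the maximum, and it concerns the gradient in all parameters instead of $V$ alone. Proposition~\ref{prop:V} shows that the gradient in $V$ alone is not enough.

The quantity that will replace the number of parameters is
\[
\Delta(G,T)=1+T^{3/4}+G\sqrt T+G^2 .
\]
It enters through the following description of a network. Put $\hat x=\tx/\sqrt2$, so that $\|\hat x\|\le1$.

\begin{definition}[Profile and activity]
Let $X$ be a finite set of inputs, let $\hat X=\{\hat x:x\in X\}$, and let $1\le M\le d$. A representation $\phi(x)=\sum_jc_j\sigma(w_j\cdot\hat x)$ with $\|w_j\|\le1$ has \emph{profile $(M,d)$ over $X$} if there are $\lambda_j,r_j\ge0$ such that
\[
\dist\big(w_j,\lambda_j\conv(\pm\hat X)\big)\le r_j,\qquad \sum_j|c_j|\le M,\qquad \sum_j|c_j|\lambda_j\le d,\qquad \sum_j|c_j|r_j^2\le \frac dM .
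\]
Its \emph{activity} is $H(x)=1+\sum_j|c_j|\min\{\sigma(w_j\cdot\hat x),M/d\}$.
\end{definition}

Enlarging $X$ preserves a profile, and $1\le H\le1+M^2/d$. We write $P_N$ for the average over the training set.

\begin{lemma}\label{lem:profile}
For every $\theta$ and $\mu>0$ there are powers of two $M\le d$, and a representation of $\phi_\theta$ with profile $(M,d)$ over the training inputs, such that
\[
M\le C\big(1+\sqrt{T(\theta)}+G(\theta)\big),\qquad d\,\big(1+P_N[\ell_\theta H]\big)\le C\,\Delta(G(\theta),T(\theta)).
\]
\end{lemma}

\section{Generalization Error Analysis}

\subsection{Preliminaries}

The usual way to approximate networks of total weight $M$ to accuracy $t$ takes about $M^2/t^2$ bits. The next lemma uses about $d/t^2$ bits. In exchange, the error may be larger where the activity is large.

\begin{lemma}\label{lem:net}
Let $|X|\le2N$, $1\le M\le d\le N$ and $1/(2N)\le t\le1/2$. There is a set $\mathcal N_t$ of pairs of functions on $X$, with $\ln|\mathcal N_t|\le Cdt^{-2}\ln^4N$, that has the following property. For every network of profile $(M,d)$ over $X$, some $(\phi_t,H_t)\in\mathcal N_t$ satisfies
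\[
|\phi-\phi_t|\le t\sqrt H\quad\text{and}\quad|H-H_t|\le t\sqrt H\qquad\text{on }X.
\]
\end{lemma}

The approximation contains an estimate of $H$, so it identifies the points where it is inaccurate. Shrinking the estimated residual at those points makes the error in the loss proportional to the true residual. Thus a large activity matters only where the loss is large too.

\begin{proposition}\label{prop:double}
Fix $N$ pairs of data points, with input set $X$. From each pair choose a training point by an independent fair coin, and let $P_N'$ be the average over the other points. With probability at least $1-\delta$, for all powers of two $1\le M\le d\le N$, every network of profile $(M,d)$ over $X$ has a loss $\ell$ satisfying
\[
|P_N'\ell-P_N\ell|\lesssim\sqrt{\frac{d\,(1+P_N[\ell H])}{N}}+\frac{M^2}{N}.
\]
\end{proposition}

\subsection{Generalization error of a network with small batch gradients}

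\begin{theorem}\label{thm:upper}
For every data distribution, with probability at least $1-\delta$, the following holds simultaneously for all widths $m$, all $\theta$ and all $\mu>0$:
\[
\gen(\theta)\lesssim\sqrt{\frac{\Delta(G(\theta),T(\theta))}{N}}+\frac{T(\theta)}{N}.
\]
\end{theorem}

Put $K=\varepsilon/\mu$. By \eqref{eq:rms}, Assumption~\ref{ass} gives $G\le K^2$ and $T\le2BK^2$. Substitution yields the following bounds.

\begin{corollary}\label{cor}
On the same event, every $\theta$ that satisfies Assumption~\ref{ass} has
\begin{equation}\label{eq:any}
\gen(\theta)\lesssim\frac{1+B^{3/8}K^{3/4}+B^{1/4}K^{3/2}+K^2}{\sqrt N}+\frac{BK^2}{N}.
\end{equation}
If $\theta$ is also a critical point, then
\begin{equation}\label{eq:crit}
\gen(\theta)\lesssim\frac{1+B^{3/8}K^{3/4}}{\sqrt N}+\frac{BK^2}{N}.
\end{equation}
\end{corollary}

If only the gradient in $V$ is controlled, there is a jump at $\varepsilon=0$. Part (i) below removes the factor $m+n$ from the theorem of \cite{CYY} under its own gradient hypothesis.

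\begin{proposition}\label{prop:V}
Let $1\le B<N$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, every $\theta$ with $\nabla_V\Lc_{\mathcal S'}=0$ for all batches of size $B$ has $\gen(\theta)\lesssim1/\sqrt N$.
\item[(ii)] For large $N$ there is a distribution with the following property. With probability at least $1/2$, for all $\varepsilon,\mu>0$, some $\theta$ has $\|\nabla_V\Lc_{\mathcal S'}\|\le\varepsilon$ for all batches and $\gen(\theta)\ge c$.
\end{enumerate}
\end{proposition}

\section{Matching Examples}

\begin{theorem}\label{thm:lower}
There are absolute constants $N_0,T_0$ such that, for all $N\ge N_0$ and $G,T\ge0$, some finitely supported distribution has the following property for every sufficiently small $\mu>0$. With probability at least $1/2$ there is a network $\theta$ with
\begin{equation}\label{eq:budget}
\|\nabla\Lc\|^2\le\mu^2G,\qquad\max_i\|\nabla\Lc_i-\nabla\Lc\|^2\le\mu^2T,
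\end{equation}
and
\[
\gen(\theta)\ge c\min\Big\{1,\ \sqrt{\frac{\Delta(G,T)}{N}}+\frac{T}{N\ln^{10}N}\Big\}.
\]
If $G=0$ and $T\ge T_0$, then $\theta$ can be taken to be a local minimizer of $\Lc$ at which $\Lc$ is smooth.
\end{theorem}

Take $T=BK^2/2$, with $G=K^2/2$ or $G=0$. Then \eqref{eq:rms} shows that \eqref{eq:any} and \eqref{eq:crit}, truncated at one, are sharp up to logarithms in all of $B$, $K$ and $N$.

Now take $T=K^2/4$, with $G=K^2/4$ or $G=0$. Then \emph{every} batch gradient is at most $\varepsilon$, as \cite{CYY} requires. So for fixed $B$ the rates remain sharp under that stronger requirement. They are $(1+K^2)/\sqrt N$ in general and $(1+K^{3/4})/\sqrt N+K^2/N$ at critical points.

\subsection{Setup of the examples}

The examples contain two kinds of data. \emph{Anchors} keep the weights large against the pull of WD. Each anchor activates only a small share of the weight, so anchors cause little gradient noise. The network then uses its weight to overfit the remaining, \emph{free}, points.

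\begin{definition}[Design]
A \emph{design} consists of linearly independent vectors $\xi_1,\dots,\xi_q$ of norm at most $4$, multipliers $\alpha_i\in\R$, unit vectors $w_1,\dots,w_m$ and coefficients $c_j\ne0$. We require that all $w_j\cdot\xi_i$ are nonzero, that the sets $A_j=\{i:w_j\cdot\xi_i>0\}$ cover $[q]$, and that
\[
\sgn(c_j)\,w_j=\sum_{i\in A_j}\alpha_i\xi_i,\qquad Y_i:=\sum_jc_j\sigma(w_j\cdot\xi_i)\in[-6,6].
\]
\end{definition}

To account for the bias, we give each $\xi_i$ two data points. Take orthonormal vectors $p_i$ orthogonal to all the $\xi$'s, and put
\begin{equation}\label{eq:points}
x_{i\tau}=\frac{\tau\xi_i+p_i}{12},\qquad y_{i\tau}=\frac{\tau Y_i}{12},\qquad\tau\in\{1,2\}.
\end{equation}
These points satisfy $\|x\|\le1$ and $|y|\le1$.

\begin{lemma}\label{lem:realize}
Fix a design and frequencies $\pi_{i\tau}\ge0$ that are positive whenever $\alpha_i\ne0$. For small $\mu$, the loss $\frac12\sum\pi_{i\tau}(\phi_\theta(x_{i\tau})-y_{i\tau})^2+\frac\mu2\|\theta\|^2$ has a local minimizer $\theta^\mu$ at which it is smooth. The neurons of $\theta^\mu$ are indexed by a subset of $[m]$ and satisfy $u_j=\sgn(c_j)\|\tv_j\|\ne0$, $\tv_j\in\operatorname{span}\{\tx_{i\tau}\}$ and $\sum_ju_j^2\le\sum_j|c_j|$. As $\mu\to0$,
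\[
\frac{\tv_j}{\|\tv_j\|}\to(w_j,0),\qquad\pi_{i\tau}\,\frac{y_{i\tau}-\phi_{\theta^\mu}(x_{i\tau})}{\mu}\to12(-1)^\tau\alpha_i .
\]
Moreover, $\theta^\mu$ depends on the $c_j$ only through their signs and the labels of the points with positive frequency.
\end{lemma}

A network can overfit by fitting the frequent points and ignoring the rare ones. The next lemma measures this effect.

\begin{lemma}\label{lem:select}
Let $d$ be even, with $C\le d\le N$. Consider $d$ disjoint sets of data points, called blocks, of equal probability at least $1/(2d)$. Suppose that they have the same conditional label distribution, with $|y|\ge1/24$. Put $Z_i=P_N[y^2\mathbf 1_{\text{block }i}]$. With probability at least $0.9$, some $I\subset[d]$ with $|I|=d/2$ satisfies $\sum_{i\notin I}(\E Z_i-Z_i)\ge c\sqrt{d/N}$.
\end{lemma}

\subsection{Overfitting by selection}\label{sec:select}

Let $k\ge1$, let $d\le k^{3/2}$ be even, and put $\gamma=1/(2k+d)$. Take $k$ anchors $\xi_1,\dots,\xi_k$ and $d$ free vectors $\zeta_1,\dots,\zeta_d$, all of unit length and with all mutual inner products equal to $-\gamma$. This Gram matrix is positive definite, so the vectors exist and are independent. For $I\subset[d]$ with $|I|=d/2$, put
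\[
W_j=\xi_j+\frac1k\sum_{i\in I}\zeta_i,\qquad j\in[k].
\]
The inner product of $W_j$ is $1+\gamma-\frac1{2k}$ with $\xi_j$. It is $(\frac12+\gamma)/k$ with $\zeta_i$ for $i\in I$, and $-\frac1{2k}$ with every other vector. The norm $\omega=\|W_j\|\asymp1$ depends on neither $j$ nor $I$.

We obtain a design on the anchors and $\{\zeta_i:i\in I\}$ by taking $w_j=W_j/\omega$ and $c_j=\omega$. The multipliers are $1/\omega$ on anchors and $1/(k\omega)$ on free vectors. The values $Y$ are $1+\gamma-\frac1{2k}$ on anchors and $\frac12+\gamma$ on free vectors. They do not depend on $I$, so $I$ can be chosen after the sample is drawn.

The anchors will contribute about $k^2$ to the gradient variance, and the free points about $d^2/k$. Balancing the two gives $k\asymp\sqrt T$ and $d\asymp T^{3/4}$, and then $\sqrt{d/N}\asymp T^{3/8}/\sqrt N$.

\subsection{Overfitting by memorization}\label{sec:memo}

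The second example fits almost $T$ arbitrary labels with total weight about $\sqrt T$.

\begin{lemma}\label{lem:cube}
Let $D\ge3$ be odd, and let $\mathcal Q=\{z\in\{\pm1\}^D:z_1=z_2=1\}$. For every $\chi:\mathcal Q\to\{\pm1\}$ there is an even function $\kappa:\{\pm1\}^D\to\R$ with
\[
\sum_s\kappa(s)=0,\qquad\sum_s|\kappa(s)|\le2D^42^{D/2},\qquad \frac1{D^2}\sum_s\kappa(s)\sigma(s\cdot z)=\chi(z)\quad(z\in\mathcal Q).
\]
\end{lemma}

This representation uses $2^D$ directions. Giving each direction its own anchor would make every anchor rare and its gradient large. Instead, one group of $2D+2$ anchors will hold all $2^D$ directions stationary.

Put $k=\lceil2D^42^{D/2}\rceil$. There are $2k$ groups $g\in[2k]$, half with sign $\epsilon_g=1$ and half with sign $\epsilon_g=-1$. All vectors named $e$, $e'$ or $f$ below are orthonormal. For each group $g$ and each $s\in\{\pm1\}^D$, put
\[
W_{gs}=e_g-e_0+4e_g'+\frac1D\sum_{h=1}^D\big(s_hf_h+f_{g,h,s_h}\big),\qquad\omega=\|W_{gs}\|=\sqrt{18+2/D}.
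\]
The vectors of the design are listed below, with $h\in[D]$, $\nu=\pm1$ and $z\in\mathcal Q$. The first three rows are the anchors of group $g$, and the last row contains the free vectors.
\begin{center}
\begin{tabular}{llll}
\toprule
$\xi$ & $\omega\alpha$ & $W_{gs}\cdot\xi$ & $W_{g's}\cdot\xi$ for $g'\ne g$\\
\midrule
$2e_g+e_0$ & $-6\epsilon_g$ & $1$ & $-1$\\
$3e_g+e_0+e_g'$ & $4\epsilon_g$ & $6$ & $-1$\\
$e_g+e_0+\nu f_h+f_{g,h,\nu}$ & $\epsilon_g/D$ & $2/D$ if $\nu=s_h$, else $-1/D$ & $-1+\nu s_h/D$\\
$D^{-1}\sum_hz_hf_h+f_z$ & $0$ & $s\cdot z/D^2$ & $s\cdot z/D^2$\\
\bottomrule
\end{tabular}
\end{center}
The vectors are independent: inspect the coordinates $f_z$ and $f_{g,h,\nu}$, then $e_g'$, then $e_g$. No inner product in the table vanishes, because $D\ge3$ is odd. The sum of $\omega\alpha\,\xi$ over the vectors with $W_{gs}\cdot\xi>0$ equals $\epsilon_gW_{gs}$.

Given $\chi$, take $\kappa$ from Lemma~\ref{lem:cube}. Add the same positive constant to its positive and negative parts. This gives positive even functions $\kappa_{1},\kappa_{-1}$ with $\kappa_1-\kappa_{-1}=\kappa$, and we choose the constant so that each has sum $k$. Put
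\[
w_{gs}=W_{gs}/\omega,\qquad c_{gs}=\epsilon_g\,\omega\,\kappa_{\epsilon_g}(s)/k .
\]
This is a design, and its values $Y$ in the four rows are $\epsilon_g$, $6\epsilon_g$, $\epsilon_g/D$ and $\chi(z)$. Thus the anchor labels carry no information about $\chi$. The free points have multiplier zero, so fitting them adds no gradient noise in the limit $\mu\to0$.

\section{Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine, up to logarithms, the generalization error that $G$ and $T$ can certify. They support the proposal of \cite{CYY} that small batch gradients lead to generalization, in a much wider range than the low-rank argument reaches. The distance $B\varepsilon/\mu$ in that argument is small only for $\varepsilon\ll\mu/B$, whereas critical points generalize almost up to $\varepsilon=\mu\sqrt{N/B}$.

Three questions remain open. First, our examples are local minimizers, and global minimizers may satisfy a better bound. Second, the examples take $\mu$ small and let $m$ and $n$ grow, so they do not exclude better bounds that use these quantities separately. Third, if the mean square in Assumption~\ref{ass} is replaced by the maximum over batches, our upper and lower bounds can differ by a factor of up to $B$, apart from logarithms.

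\appendix
\section{Appendix}
\subsection{Proofs for Sections 2 and 3}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Write $G,T,\Delta$ for their values at $\theta$. Put $e=\theta-P_N[a\psi]$ and $\bar T=P_N\|a\psi\|^2$. By \eqref{eq:grad},
\[
\|e\|^2=G,\qquad\bar T=T+\|\theta-e\|^2\le T+2\|\theta\|^2+2G.
\]

\emph{The norm.} Since $\langle\theta,\psi_i\rangle=2\phi_\theta(x_i)$, we have $\|\theta\|^2=2P_N[a\phi_\theta]+\langle\theta,e\rangle$. Hence $\|\theta\|^2\le4P_N[a\phi_\theta]+G$. We bound $a_i\phi_\theta(x_i)$ in two ways. It is at most $1/(4\mu)$, because $(y-\phi)\phi\le1/4$. It is also at most $|a_i|\|\psi_i\|$. Indeed, it is negative if $|\phi_\theta(x_i)|>1$, and otherwise
\[
\phi_\theta(x_i)^2\le|\phi_\theta(x_i)|\le\frac12\sum_{j:\,\tv_j\cdot\tx_i>0}\big(u_j^2+\sigma(\tv_j\cdot\tx_i)^2\big)\le\|\psi_i\|^2 .
\]
Therefore $\|\theta\|^2\le\min\{1/\mu,4\bar T^{1/2}\}+G$. Together with the bound on $\bar T$, this gives
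\begin{equation}\label{eq:norm}
\|\theta\|^2\le C(1+\sqrt T+G),\qquad\bar T\le C(1+T+G).
\end{equation}

\emph{The profile.} Let $e_j=(e_j^u,e_j^v)$ be the $j$th block of $e$. Then
\begin{equation}\label{eq:blocks}
u_j=\frac1N\sum_ia_i\sigma(\tv_j\cdot\tx_i)+e_j^u,\qquad\tv_j=\frac{u_j}N\sum_ia_iD_{ij}\tx_i+e_j^v .
\end{equation}
Omit the neurons with $u_j=0$. Put $c_j=\sgn(u_j)\|\theta_j\|^2$ and $w_j=\sqrt2\,|u_j|\tv_j/\|\theta_j\|^2$. Then $\|w_j\|\le1$ and $\phi_\theta(x)=\sum_jc_j\sigma(w_j\cdot\hat x)$. By \eqref{eq:blocks} we may take
\[
\lambda_j=\frac{2|u_j|}{\|\theta_j\|}\cdot\frac1N\sum_i|a_i|D_{ij},\qquad r_j=\frac{\sqrt2\,\|e_j\|}{\|\theta_j\|}.
\]
These satisfy $\sum_j|c_j|\lambda_j^2\le4\bar T$ and $\sum_j|c_j|r_j^2\le2G$. Let $M$ be $\max\{1,\|\theta\|^2\}$ rounded up to a power of two. Let $d$ be $M+2(M\bar T)^{1/2}+2MG$, rounded in the same way. By Cauchy--Schwarz the representation has profile $(M,d)$. By \eqref{eq:norm}, $M$ satisfies the stated bound, and $d\le C\Delta$; here we use $\sqrt{GT}\le(1+G)\sqrt T$.

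\emph{The activity.} Multiply the equations in \eqref{eq:blocks} by $u_j$ and $\tv_j$ and subtract. This gives $\|\tv_j\|^2-u_j^2\le\|\theta_j\|\|e_j\|$, and so $\|\theta_j\|^2\le4u_j^2+\|e_j\|^2$. Summing over the neurons active at $x_i$ yields
\[
dH(x_i)\le d+M\min\{M,\,4\|\psi_i\|^2+G\}.
\]
Also $\ell_\theta(z_i)\le\min\{4,\mu^2a_i^2\}$. Hence
\[
d\,P_N[\ell_\theta H]\le4d+4MG+4\min\{M^2,\mu^2M\bar T\}.
\]
If $\|\theta\|^2\le\max\{1,2G\}$, then $M^2\le C(1+G^2)$. Otherwise $\|\theta\|^2\le1/\mu+G$ implies $\mu\le4/M$. The minimum is then at most $16\min\{M^2,\bar T/M\}\le16\bar T^{2/3}$. In both cases it is at most $C\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
\emph{One neuron.} Fix $\eta\in(0,1]$. A \emph{word} of length $s$ is $\eta$ times a sum of $s$ elements of $\pm\hat X$. We claim that some word $w'$ satisfies $|(w_j-w')\cdot\hat x|\le\eta$ on $X$ and has length at most
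\begin{equation}\label{eq:length}
\min\big\{\eta^{-2},\ 3\lceil\lambda_j/\eta\rceil+2r_j^2/\eta^2\big\}.
\end{equation}
If a word violates the inequality at $x$, then adding $\pm\eta\hat x$ reduces its squared distance to $w_j$ by more than $\eta^2$. Starting from zero gives the first bound. For the second, put $s=\lceil\lambda_j/\eta\rceil$. If $s\ge1$, any point of $s\eta\conv(\pm\hat X)$ is the mean of a random word with $s$ independent terms and total variance at most $s\eta^2$. So some word of length $s$ is within $\eta\sqrt s+r_j$ of $w_j$, which is also true for $s=0$. At most $2s+2r_j^2/\eta^2$ corrections are then needed.

\emph{Levels.} Put $\tau=t/(C_1\ln N)$ for a large constant $C_1$. Let $\eta_l=2^{-l}$, and let $J=O(\ln N)$ be the least integer with $\eta_J\le\tau/M$. Let $w_{jl}$ be the word above at scale $\eta_l$, with length $s_{jl}$ and with $w_{j0}=0$. Define functions on $X$ by $\sigma_j=\sigma(w_j\cdot\hat x)$ and $\sigma_{jl}=\sigma(w_{jl}\cdot\hat x-\eta_l)$. Then
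\begin{equation}\label{eq:incr}
\sigma_{j0}=0,\qquad0\le\sigma_j-\sigma_{jl}\le\min\{\sigma_j,2\eta_l\},\qquad|\sigma_{jl}-\sigma_{j,l-1}|\le4\min\{\sigma_j,\eta_l\}.
\end{equation}

\emph{Sampling.} For $1\le l\le J$ put
\[
\beta_l=\tau^2\min\Big\{\frac{M}{d\eta_l^2},\ \frac1{\eta_l}+\frac1{M\eta_l^2}\Big\}.
\]
Let $n_{jl}$ be independent Poisson variables with means $|c_j|/\beta_l$. With $\varsigma(s)=\min\{s,M/d\}$, define
\[
\phi_t=\sum_{j,l}n_{jl}\beta_l\sgn(c_j)(\sigma_{jl}-\sigma_{j,l-1}),\qquad H_t=1+\sum_{j,l}n_{jl}\beta_l\big(\varsigma(\sigma_{jl})-\varsigma(\sigma_{j,l-1})\big).
\]
The expectations telescope, so they differ from $\phi$ and $H$ by at most $2M\eta_J\le2\tau$. Since $\eta_l\ge\tau/(2M)$, the coefficient of each $n_{jl}$ has absolute value at most $4\beta_l\eta_l\le12\tau$. Furthermore,
\[
\beta_l\min\{\sigma_j,\eta_l\}^2\le\tau^2\min\{M/d,\ \sigma_j+1/M\}\le\tau^2\big(\varsigma(\sigma_j)+1/M\big).
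\]
By \eqref{eq:incr}, both variances at $x$ are therefore at most $16J\tau^2H(x)$.

Bernstein's inequality states that a sum of independent Poisson variables, with coefficients bounded by $b$ and variance at most $v$, deviates from its mean by more than $\sqrt{2vs}+bs$ with probability at most $2e^{-s}$. Take $s=C\ln N$ and use $H\ge1$. With probability at least $2/3$, both errors are at most $C\tau\sqrt H\ln N$ on all of $X$. For large $C_1$ this is at most $t\sqrt H$.

\emph{Counting.} The pair $(\phi_t,H_t)$ is determined by a list containing $n_{jl}$ copies of the record $(l,\sgn c_j,w_{jl},w_{j,l-1})$. By \eqref{eq:length}, the profile and $M\le d$,
\[
\sum_j|c_j|(1+s_{jl}+s_{j,l-1})\le C\min\Big\{\frac M{\eta_l^2},\ \frac d{\eta_l}+\frac d{M\eta_l^2}\Big\}=\frac{Cd\beta_l}{\tau^2}.
\]
The list thus has expected length $O(Jd/\tau^2)$ over an alphabet of size $O(N)$. By Markov's inequality, some outcome has length $O(Jd/\tau^2)$ and satisfies both error bounds. The logarithm of the number of such lists is $O(dt^{-2}\ln^4N)$.
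\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
There are $O(\ln^2N)$ pairs $(M,d)$, so by a union bound we may fix one. The sets $\mathcal N_t$ do not depend on the coins. Let $t$ range over the powers of two in $[1/(2N),1/2]$, and put $Q=(P_N+P_N')/2$.

Consider a network of profile $(M,d)$. Put $\rho=|\clip\phi-y|$, so that $\ell=\rho^2$, and put $A=Q[\ell H]$. Its approximations satisfy $H/2\le H_t\le3H/2$. Define
\[
\rho_t=\big(|\clip\phi_t-y|-t\sqrt{2H_t}\big)_+,\qquad\ell_t=\rho_t^2 .
\]
Then $\rho-3t\sqrt H\le\rho_t\le\rho$. Consequently
\begin{equation}\label{eq:lossapprox}
0\le\ell-\ell_t\le6t\rho\sqrt H,\qquad Q(\ell-\ell_t)^2\le36t^2A .
\end{equation}

For a fixed function $f$, Hoeffding's inequality gives $|(P_N'-P_N)f|\le\sqrt{8s\,Qf^2/N}$ with probability at least $1-2e^{-s}$. Let $g$ be either $1$ or $H_{1/2}$. As the network varies, $g\ell_{1/2}$ ranges over a set of log-cardinality $\lesssim d$. For $t\le1/4$, the function $g(\ell_t-\ell_{2t})$ ranges over a set of log-cardinality $\lesssim d/t^2$. Take a union bound over all these sets. By \eqref{eq:lossapprox}, on the resulting event every network satisfies
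\[
|(P_N'-P_N)(g\ell_{1/2})|\lesssim\|g\|_\infty\sqrt{d/N},\qquad|(P_N'-P_N)(g(\ell_t-\ell_{2t}))|\lesssim\|g\|_\infty\sqrt{dA/N}.
\]
At the smallest $t$, the remainder $g(\ell-\ell_t)$ contributes at most $12\|g\|_\infty\sqrt A/N$. Summing over $t$ gives
\begin{equation}\label{eq:chain}
|(P_N'-P_N)(g\ell)|\lesssim\|g\|_\infty\sqrt{d(1+A)/N}.
\end{equation}

First take $g=H_{1/2}$. Since $A\le2Q[g\ell]\le3P_N[\ell H]+|(P_N'-P_N)(g\ell)|$, we obtain
\[
1+A\lesssim1+P_N[\ell H]+\Big(1+\frac{M^2}d\Big)\sqrt{\frac{d(1+A)}N}.
\]
Solving this inequality gives $d(1+A)\lesssim d(1+P_N[\ell H])+(d+M^2)^2/N$. Now insert this into \eqref{eq:chain} with $g=1$, and use $d/N\le\sqrt{d/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\gen\le4$, we need only consider pairs $(\theta,\mu)$ with $\Delta\le cN$. For these, Lemma~\ref{lem:profile} gives $d\le N$.

Draw an independent second sample and pair it with the first. Swapping the members of each pair by a fair coin preserves the joint law. A profile over the training inputs is also a profile over all $2N$ inputs. Condition on the pairs and apply Proposition~\ref{prop:double} and Lemma~\ref{lem:profile}. With probability at least $1-\delta/2$, every pair $(\theta,\mu)$ under consideration has $|P_N'\ell_\theta-P_N\ell_\theta|\le R$, where
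\[
R=C\ln^C(N/\delta)\big(\sqrt{\Delta/N}+T/N\big).
\]
Here we used $M^2\le C(\Delta+T)$ and $\Delta\le N$. The quantity $R$ depends only on $\theta$, $\mu$ and the training sample.

Suppose that the training sample admits such a pair with $\gen(\theta)>R+4/\sqrt N$, and fix one. By Chebyshev's inequality, $|P_N'\ell_\theta-F(\theta)|\le4/\sqrt N$ with conditional probability at least $3/4$. In that case $|P_N'\ell_\theta-P_N\ell_\theta|>R$. So such training samples have probability at most $2\delta/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
(i) As in \cite{CYY}, compare batches that differ in one sample. All single-sample gradients in $V$ are equal, and hence zero. Thus $V=a_i(u_jD_{ij})_j\,x_i^\top$ for every $i$.

If $V=0$, the network is constant. Otherwise the $x_i$ are nonzero and lie on one line through the origin. The vectors $(u_jD_{ij})_j$ are then nonzero and proportional, so they have the same support. Each neuron with $u_j\ne0$ is therefore active on all samples or on none. Hence $\phi_\theta$ is affine on the segment $\conv\{x_i\}$.

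The probability that some segment $[x_i,x_{i'}]$ contains all inputs and has mass below $1-t$ is at most $N^2(1-t)^{N-2}$. So with probability at least $1-\delta/2$, every such $\phi_\theta$ agrees with an affine function of $x\cdot x_1$ on the sample and outside a set of mass $\lesssim1/N$. Given $x_1$, these functions have pseudo-dimension at most two. The standard uniform bound, applied to the other $N-1$ samples, completes the proof.

(ii) Take orthonormal inputs $f_1,\dots,f_d$, each with probability $1/d$ and label $1$. Let $I$ be given by Lemma~\ref{lem:select}. For $u>0$ consider the single neuron
\begin{equation}\label{eq:single}
\theta=(u,v,0),\qquad v=\frac1u\Big(\sum_{i\in I}f_i-\sum_{i\notin I}f_i\Big).
\end{equation}
It fits the points in $I$ exactly and is inactive on the others. Hence $\gen(\theta)\ge c\sqrt{d/N}$, and $\nabla\Lc_i=\mu\theta$ for all $i$. Take $d\asymp N$ and $u\ge\mu\sqrt d/\varepsilon$.
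\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Index the points of positive frequency by $\iota=(i,\tau)$, and put $\lambda^0_\iota=12(-1)^\tau\alpha_i$. For $\beta\in(\R^{n+1})^m$ define
\[
(\Phi\beta)_\iota=\sum_{j:\,i\in A_j}\beta_j\cdot\tx_\iota,\qquad\text{so that}\qquad(\Phi^*\lambda)_j=\sum_{\iota:\,i\in A_j}\lambda_\iota\tx_\iota .
\]
The $\tx_\iota$ are independent and the $A_j$ cover $[q]$, so $\Phi^*$ is injective. By \eqref{eq:points}, $(\Phi^*\lambda^0)_j=\sgn(c_j)(w_j,0)$. The vectors $\beta_j^0=c_j(w_j,0)$ satisfy $\Phi\beta^0=y$.

Let $\beta^\mu$ be the minimizer of least Euclidean norm of the convex function
\begin{equation}\label{eq:convex}
\frac12\sum_\iota\pi_\iota\big((\Phi\beta)_\iota-y_\iota\big)^2+\mu\sum_j\|\beta_j\| .
\end{equation}
Put $\lambda^\mu_\iota=\pi_\iota(y_\iota-(\Phi\beta^\mu)_\iota)/\mu$. The optimality conditions are
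\[
\|(\Phi^*\lambda^\mu)_j\|\le1,\qquad\beta_j^\mu=\|\beta_j^\mu\|\,(\Phi^*\lambda^\mu)_j .
\]
Thus $\lambda^\mu$ is bounded, and $\Phi\beta^\mu\to y$. Comparison with $\beta^0$ gives the first inequality in
\[
\sum_j|c_j|\ \ge\ \sum_j\|\beta_j^\mu\|=\langle\lambda^\mu,\Phi\beta^\mu\rangle\ \ge\ \langle\lambda^0,\Phi\beta^\mu\rangle\ \longrightarrow\ \langle\lambda^0,y\rangle=\sum_j|c_j| .
\]
Every limit point $\lambda$ of $\lambda^\mu$ therefore satisfies $\sum_jc_j(w_j,0)\cdot(\Phi^*\lambda)_j=\sum_j|c_j|$ and $\|(\Phi^*\lambda)_j\|\le1$. This forces $\Phi^*\lambda=\Phi^*\lambda^0$. Hence $\lambda^\mu\to\lambda^0$.

For each $j$ with $\beta_j^\mu\ne0$, put $u_j=\sgn(c_j)\|\beta_j^\mu\|^{1/2}$ and $\tv_j=\beta_j^\mu/u_j$. The direction of $\tv_j$ is $\sgn(c_j)(\Phi^*\lambda^\mu)_j$, which tends to $(w_j,0)$. For small $\mu$, the activation sets are therefore the $A_j$ throughout a neighborhood of $\theta^\mu$, and the loss is smooth there. In that neighborhood the loss is at least the value of \eqref{eq:convex} at $\beta_j=u_j\tv_j$, with equality at $\theta^\mu$. So $\theta^\mu$ is a local minimizer. The remaining assertions follow from the construction.
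\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Pair the blocks, and put into $I$ a member of each pair with the larger $Z_i$. The sum in the statement then has mean $\frac d4\E|Z_1-Z_2|$. The difference $Z_1-Z_2$ is an average of $N$ independent symmetric variables whose second and fourth moments are of order $1/d$. Since $d\le N$, its second moment is of order $1/(dN)$ and its fourth moment is $O((dN)^{-2})$. H\"older's inequality gives $\E|Z_1-Z_2|\ge c/\sqrt{dN}$, so the mean is at least $c\sqrt{d/N}$. Changing one sample changes the sum by at most $2/N$. By the Efron--Stein inequality its variance is $O(1/N)$. Chebyshev's inequality finishes the proof for $d\ge C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Extend $\chi$ to the cube by $\chi(z)=z_1z_2\,\chi(1,1,z_1z_3,\dots,z_1z_D)$. The extension is even and has mean zero. Its Fourier coefficients $\hat\chi(S)$ therefore vanish unless $|S|$ is positive and even.

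Put $f(z)=|z_1+\dots+z_D|$. Half the difference of $f$ across coordinate $h$ equals the average over that coordinate of the majority function $\Maj$. Hence $\hat f(S)=\widehat{\Maj}(S\setminus\{h\})$ for $h\in S$. Write $D=2r+1$. By \cite[Theorem 5.19]{OD}, the Fourier coefficients of $\Maj$ on sets of size $2j+1$ have absolute value
\[
4^{-r}\binom{2r}{r}\binom rj\Big/\binom{2r}{2j}.
\]
Vandermonde's identity and log-concavity give $\binom{2r}{2j}\le(r+1)\binom rj^2\le D2^r\binom rj$. Also $4^{-r}\binom{2r}r\ge1/D$. Thus $|\hat f(S)|\ge D^{-2}2^{-D/2}$ whenever $|S|$ is positive and even.

For these $S$ put $\hat\kappa(S)=2^{1-D}D^2\hat\chi(S)/\hat f(S)$, and put $\hat\kappa(S)=0$ otherwise. Then $\kappa$ is even and has sum zero. The convolution formula gives
\[
\sum_s\kappa(s)\sigma(s\cdot z)=\frac12\sum_s\kappa(s)|s\cdot z|=D^2\chi(z).
\]
By Cauchy--Schwarz and Parseval, $\sum_s|\kappa(s)|\le2^D(\sum_S\hat\kappa(S)^2)^{1/2}\le2D^42^{D/2}$.
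\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $T\le N\ln^{10}N$, since a larger $T$ does not increase the claimed bound. It suffices to attain, up to a constant and truncation at one, the largest of
\[
\frac1{\sqrt N},\qquad\frac G{\sqrt N},\qquad\frac{T^{3/8}}{\sqrt N},\qquad\frac{G^{1/2}T^{1/4}}{\sqrt N},\qquad\frac T{N\ln^{10}N}.
\]
A term that is within a constant factor of the first two needs no separate example. So in cases 2--5 we may assume that $d$ exceeds any given constant, and in cases 3--5 that $T$ does too. Each construction involves finitely many distributions and samples. Statements about $\mu\to0$ are therefore uniform over them.

\emph{Gradient estimate.} The second condition in \eqref{eq:budget} holds if $\max_i\|a_i\psi_i\|^2\le T/4$. For the networks of Lemma~\ref{lem:realize}, put $m_i=\sum_{j:\,i\in A_j}u_j^2$. Then $\|\psi_{i\tau}\|^2\le4m_i$. At a point of positive frequency this gives
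\begin{equation}\label{eq:noise}
\|a_{i\tau}\psi_{i\tau}\|^2\le\frac{C\alpha_i^2m_i}{\pi_{i\tau}^2}+o(1)\qquad(\mu\to0).
\end{equation}
Always $m_i\le\sum_j|c_j|$. At an anchor of either design, all active neurons have the same sign and the same value $w_j\cdot\xi_i$. Since the residual tends to zero, it follows that $m_i\to\sum_{j:\,i\in A_j}|c_j|\le\omega\le5$ at anchors.

\emph{1. The first term.} Take $x=0$, $y$ uniform on $\{0,1\}$ and $\theta=0$. All gradients vanish. By the central limit theorem, $\gen(\theta)\ge c/\sqrt N$ with probability at least $1/2$.

\emph{2. The second term.} Use \eqref{eq:single} with $u^2=\sqrt d$. All single-sample gradients are equal, and $G(\theta)=\|\theta\|^2=2\sqrt d$. Take the largest even $d\le\min\{G^2/4,N\}$.

\emph{3. The third term.} Use Section~\ref{sec:select} with $k=\lfloor c_1\sqrt T\rfloor$, for a small constant $c_1$, and the largest even $d\le k^{3/2}$. Form the points \eqref{eq:points} for all $k+d$ vectors, with $Y=\frac12+\gamma$ on every free vector. Give each anchor point probability $1/(4k)$ and each free point probability $1/(4d)$.

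Since $k,d\le N^{3/4}\ln^8N$, Chernoff's bound shows that, with probability $1-o(1)$ as $N\to\infty$, every frequency is at least half its mean. Apply Lemma~\ref{lem:select}, with the two points of each free vector as a block. Apply Lemma~\ref{lem:realize} to the design of the resulting set $I$, with the empirical frequencies.

For small $\mu$, every neuron has a strictly negative input at the free points outside $I$. These points add a locally constant term to the loss and have $\psi=0$. So $\theta^\mu$ is a smooth local minimizer of $\Lc$. The bound \eqref{eq:noise} is at most $Ck^2$ at anchors. At the points of $I$ it is at most $Ck^{-2}\cdot k\cdot d^2\le Ck^2$. Thus \eqref{eq:budget} holds for small $c_1$. Finally,
\[
F(\theta^\mu)-\hat F(\theta^\mu)\ \longrightarrow\ \sum_{i\notin I}(\E Z_i-Z_i)\ \ge\ c\sqrt{d/N}\ \asymp\ T^{3/8}/\sqrt N .
\]

\emph{4. The fourth term.} Keep this $k$, and use the design of Section~\ref{sec:select} with no free vectors. Then $\omega=1$. Give each anchor point probability $1/(4k)$. Let $d$ be the largest even integer at most $\min\{kG/2,N\}$. Add orthonormal inputs $f_1,\dots,f_d$ in new coordinates, each with label $1$ and probability $1/(2d)$. The anchor frequencies concentrate as before, and Lemma~\ref{lem:select} supplies a set $I$.

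Apply Lemma~\ref{lem:realize} to the anchors alone, with their frequencies in the full sample. Then $u_j\to1$ and $b_j\to0$ for every $j\in[k]$. Add to each $v_j$ the vector
\[
\beta\Big(\sum_{i\in I}f_i-\sum_{i\notin I}f_i\Big),\qquad\text{where }\beta\text{ solves }\sum_ju_j(\beta+b_j)=1 .
\]
Then $\beta\to1/k$. For small $\mu$, the new network $\theta$ fits the points of $I$ exactly and is inactive on the other new points. So $a\psi=0$ at all new points, and $a\psi$ is unchanged at the anchors. By \eqref{eq:grad}, $\nabla\Lc(\theta)=\mu(\theta-\theta^\mu)$. Hence $G(\theta)=kd\beta^2\le2d/k\le G$, and \eqref{eq:budget} holds. The generalization error is at least $c\sqrt{d/N}$, as required.

\emph{5. The fifth term.} Use Section~\ref{sec:memo}, with $D$ the largest odd integer such that $2^D\le c_1T/\ln^{10}N$. Put $d=|\mathcal Q|=2^{D-2}\le N$. For each free vector keep only the point with $\tau=1$, and give it probability $1/(4N)$. Spread the remaining probability uniformly over the anchor points.

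There are $O(kD)=O(\sqrt T)$ anchor points. With probability $1-o(1)$, all have frequency at least $c/(kD)$. Lemma~\ref{lem:realize} then applies, because the free vectors have multiplier zero. It gives a smooth local minimizer $\theta^\mu$ of $\Lc$ with $\hat F(\theta^\mu)\to0$. The bound \eqref{eq:noise} is $o(1)$ at free points. At anchors it is at most $Ck^2D^2\le CD^{10}2^D$. So \eqref{eq:budget} holds for small $c_1$.

Now draw $\chi$ uniformly at random. The number of draws from the free points is binomial with mean $d/4$. So with probability at least $0.9$, at least $d/2$ free points are unseen. The network $\theta^\mu$ is determined by the sample, and given the sample the unseen values $\chi(z)$ are independent fair signs. With conditional probability at least $0.9$, at least $d/8$ unseen points therefore have $y\,\phi_{\theta^\mu}(x)\le0$. Each has loss at least $1/144$. Hence $\gen(\theta^\mu)\ge cd/N$ with probability at least $3/4$ over $\chi$ and the sample.

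It remains to fix $\chi$ independently of $\mu$. Fix any $\chi$, and consider a sample with the stated anchor frequencies. In the proof of Lemma~\ref{lem:realize}, $(\mu,\beta^\mu)$ is a bounded semialgebraic curve, because \eqref{eq:convex} and the least-norm selection are semialgebraic. Hence $\beta^\mu$ converges as $\mu\to0$, and so do the values $\phi_{\theta^\mu}(x)$. Their limits are determined by the sample. Apply the preceding paragraph to these limits, and by averaging fix one $\chi$ for which the event has probability at least $3/4$ over the sample. On this event, for all small $\mu$, at least $d/8$ unseen points have loss at least $1/200$. Thus $\gen(\theta^\mu)\ge cd/N\asymp T/(N\ln^{10}N)$.

If $G=0$ and $T\ge T_0$, the largest term is the third or the fifth. Both are attained by smooth local minimizers.
\end{proof}

\end{document}
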